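# Evaluating k-of-n Formulas Over a Sample: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two theorems of Hellerstein, Kletenik and Lin on evaluating a $k$-of-$n$ formula cheaply on average over a sample. For unit costs, we repeatedly draw the next test from a distribution that is fair to the unfinished examples. The resulting order has expected cost at most 28 times that of the best non-adaptive strategy. The proof uses no linear program and no concentration bound, and it also applies to generalized min-sum set cover. For arbitrary positive costs, we give a deterministic strategy within a factor of $5k$ of the best adaptive strategy.

## 1 Introduction

We study the task of evaluating a known Boolean function on an unknown input whose bits must be paid for one at a time. In the *Sample-BFE* problem of Hellerstein, Kletenik and Lin [14], a strategy must be correct on every input, and it is judged by its average cost on a given sample. They prove two theorems, both about $k$-of-$n$ formulas. The first gives a constant-factor approximation, with factor 56, to the best non-adaptive strategy under unit costs. The second gives an $O(\log n)$ approximation to the best adaptive strategy for constant $k$ and arbitrary costs.

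Each of their proofs rests on a substantial outside result. The first calls the randomized algorithm of Skutella and Williamson [21] for generalized min-sum set cover, so its guarantee holds in expectation. The second modifies the decision tree algorithm of Cicalese et al. [8] and its analysis.

Our main contribution is a proof of the first theorem from scratch, with factor 28 in expectation. Every earlier proof that we know of depends on rounding a linear program. Ours compares the algorithm directly with an optimal order, using the inequality of arithmetic and geometric means and two counting arguments. The gain is in simplicity, as smaller factors are already known.

We also prove the second theorem from scratch, replacing $O(\log n)$ by $5k$. We do not revisit the application of submodular ranking to CDNF formulas in [14]. Citations below are for credit and comparison only, and neither proof relies on one.

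## 2 Definitions

Let $N=\{1,\dots,n\}$ and $1\le k\le n$. The *$k$-of-$n$ formula* $f$ has value 1 exactly on the inputs with at least $k$ ones. Testing $x_i$ reveals its value and costs $c_i>0$.

We record test results in a partial assignment $b\in\{0,1,*\}^n$, where $*$ marks an untested variable. We write $a\succ b$ if $a$ agrees with all the results in $b$. We call $b$ a *certificate* if it determines the value of $f$, that is, if it has at least $k$ ones or at least $n-k+1$ zeros.

A *strategy* tests variables until it holds a certificate, and it must do so on every input in $\{0,1\}^n$. A *non-adaptive* strategy follows a fixed permutation. An *adaptive* strategy is a decision tree, which, as in [14], may be given implicitly by a rule for choosing the next test.

A *sample* $E$ is a multiset of $m$ examples from $\{0,1\}^n$. An example $a$ is *positive* if $f(a)=1$ and *negative* otherwise. NONADAPT and ADAPT are the least average costs over $E$ of a non-adaptive and an adaptive strategy, respectively.

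For a distribution $p$ on $N$, let $p(S)=\sum_{i\in S}p(i)$. Let $\mathbf 1_i$ be the distribution concentrated on $i$. Randomized algorithms may draw from explicitly given rational distributions.

## 3 Results for k-of-n formulas

For $k=1$ and unit costs, Sample-BFE is essentially min-sum set cover. Feige et al. [9] showed that the greedy algorithm achieves a factor of 4 for that problem and that any smaller constant is NP-hard to achieve. For larger $k$, the difficulty is that a test can help many examples without finishing any of them.

### 3.1 Non-adaptive approximation with unit costs

In *generalized min-sum set cover*, introduced by Azar et al. [2], we are given sets $S_a\subseteq N$ with integer requirements $1\le K_a\le |S_a|$. A permutation of $N$ *covers* $a$ at the position where the $K_a$-th element of $S_a$ appears. The objective is the sum of these covering times.

Bansal, Gupta and Krishnaswamy [6] obtained the first constant factor, 485. It was lowered to about 28 [21], then to 12.4 [16], 4.642 [5] and 4.509 [7], and finally to 4 by a deterministic algorithm of Sheng et al. [20]. Ghuge et al. [12] use the rounding of [5] for $k$-of-$n$ evaluation under general distributions.

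The shortest of these proofs known to us are those of [6] and [21]. Both solve a time-indexed linear program with knapsack-cover inequalities. They then amplify its solution over doubling time scales, round it, apply Chernoff bounds, and sum the resulting tail probabilities. The proof below has none of these steps.

In their place we use *proportional fairness*. A distribution maximizing $\prod_a p(S_a)$ is known in voting theory as the outcome of the Nash product rule (see [3]). Condition (1) below relaxes its optimality condition. We reach it by Frank–Wolfe steps [10], in the spirit of local search for proportional approval voting [4].

Im et al. [15] used proportional fairness to minimize total completion time in scheduling. The closest precedents are the fair-rate algorithm of Garg et al. [11] and its simplification by Jäger and Warode [17]. These treat precedence constraints, which include the case $K_a=|S_a|$. We have not found the sampling algorithm below, or its analysis for arbitrary requirements, in earlier work.

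**Theorem 1.** *For Sample-BFE of $k$-of-$n$ formulas with unit costs and arbitrary $k$, a randomized polynomial-time algorithm finds a non-adaptive strategy whose average cost is at most $28\cdot\mathrm{NONADAPT}$ in expectation. The same factor holds for generalized min-sum set cover.*

*Proof.* For $a\in E$, let $S_a=\{i: a_i=f(a)\}$. Let $K_a=k$ if $a$ is positive, and $K_a=n-k+1$ if it is negative. The cost of a permutation on $a$ is exactly the covering time of $a$. It therefore suffices to treat generalized min-sum set cover.

**The algorithm.** We choose the permutation $i_1,i_2,\dots,i_n$ one element at a time. Just before step $j$, let $U_j$ be the set of unchosen elements and $R_j$ the collection of uncovered examples. If $R_j$ is empty, append $U_j$ in any order and stop. Otherwise, draw $i_j$ from a distribution $p_j$ with support $U_j$ that satisfies

$$\sum_{a\in R_j:\ i\in S_a}\frac1{p_j(S_a)}\ \le\ \frac74\,|R_j| \qquad\text{for all } i\in U_j. \tag{1}$$

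To find $p_j$, let $r=|R_j|$ and start with the uniform distribution $p$ on $U_j$. While some $i$ violates (1), replace $p$ by $(rp+\mathbf 1_i)/(r+1)$. Such an update multiplies $\prod_{a\in R_j}p(S_a)$ by

$$\Big(1+\frac1r\Big)^{-r}\prod_{a\in R_j:\ i\in S_a}\Big(1+\frac1{r\,p(S_a)}\Big)\ >\ \frac{1+7/4}{e}\ >\ 1.01 .$$

The product starts at $n^{-r}$ or more, because $S_a$ meets $U_j$ for each $a\in R_j$, and it never exceeds 1. So there are $O(m\log n)$ updates. After $s$ updates, all probabilities have common denominator $|U_j|(r+1)^s$, so the running time is polynomial.

**Notation for the analysis.** Renumber the elements so that $1,2,\dots,n$ is an optimal permutation. Let $t_a$ be the covering time of $a$ in it, and let $\mathrm{OPT}=\sum_a t_a$. The $K_a$ elements with which it covers $a$ form the set $T_a=S_a\cap\{1,\dots,t_a\}$.

Let $C_a$ be the covering time of $a$ in our permutation, and let $C=\sum_a C_a=\sum_j|R_j|$. For $a\in R_j$, put $d_{aj}=|T_a\cap U_j|$. This is at least 1, since $a$ is uncovered.

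Call $a\in R_j$ *late* at step $j$ if $j\ge 7t_a$, and let $L_j$ be the collection of late examples. Each $a$ is late at no fewer than $C_a-7t_a$ steps, so

$$C-7\,\mathrm{OPT}\ \le\ \sum_j|L_j|. \tag{2}$$

We will show that the right side has expectation at most $\frac34\mathbb E[C]$.

**A single step.** Fix the choices made before step $j$, and let $a\in L_j$. Put

$$u=\frac{d_{aj}}{j\,p_j(S_a)},\qquad v=\frac{j\,p_j(S_a\setminus T_a)}{d_{aj}} .$$

Then $uv=1-p_j(T_a)/p_j(S_a)$ lies in $[0,1]$, so $uv\le\sqrt{uv}\le u+v/4$. Rearranging,

$$1\ \le\ \sum_{i\in T_a\cap U_j}\frac{1/j+p_j(i)}{p_j(S_a)}\ +\ \frac{j\,p_j(S_a\setminus T_a)}{4\,d_{aj}} .$$

Sum this over $a\in L_j$. Only elements $i\le j/7$ occur in the first term, because $t_a\le j/7$. There are at most $j/7$ such elements, and applying (1) to each of them gives

$$|L_j|\ \le\ \frac14|R_j|\ +\ \frac74|R_j|\;p_j(\{i: i\le j/7\})\ +\ \frac14\sum_{a\in R_j}\frac{j}{d_{aj}}\;p_j(S_a\setminus T_a). \tag{3}$$

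The quantities $R_j$ and $d_{aj}$ are determined by the earlier choices, and $p_j$ is the conditional distribution of $i_j$ given those choices. Summing (3) over $j$ and taking expectations therefore yields

$$\mathbb E\sum_j|L_j|\ \le\ \frac14\,\mathbb E\sum_a\,(C_a+X_a+Y_a), \tag{4}$$

where

$$X_a=7\,\big|\{j\le C_a:\ i_j\le j/7\}\big|,\qquad Y_a=\sum_{j\le C_a:\ i_j\in S_a\setminus T_a}\frac{j}{d_{aj}} .$$

**Two counts.** In every run, $X_a\le C_a$. Indeed, the elements $i_j$ chosen at the steps counted by $X_a$ are distinct positive integers, each at most $C_a/7$.

In every run, $Y_a\le C_a$ as well. This is trivial if the sum is empty, so suppose it has $h\ge1$ terms. Exactly $K_a=|T_a|$ elements of $S_a$ are chosen in the first $C_a$ steps, and $h$ of them lie outside $T_a$. Hence $h$ elements of $T_a$ are still unchosen after those steps. Thus $d_{aj}\ge h$ for all $j\le C_a$, and each of the $h$ terms is at most $C_a/h$.

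Now (2) and (4) give $\mathbb E[C]-7\,\mathrm{OPT}\le\frac34\mathbb E[C]$, that is, $\mathbb E[C]\le 28\,\mathrm{OPT}$. □

*Remark.* The same proof gives the factor $16\beta$ for any fixed rational $\beta>1$. Choose a positive integer $\lambda$ with $(1+\beta/\lambda)e^{-1/\lambda}>1$. Replace $7/4$ by $\beta$ in (1), and use the update $(\lambda rp+\mathbf 1_i)/(\lambda r+1)$. Each update then multiplies the product by more than $(1+\beta/\lambda)e^{-1/\lambda}$. In the analysis, replace 7 by $4\beta$ throughout.

### 3.2 Adaptive approximation with arbitrary costs

Grammel et al. [13] extended the adaptive bound of [14] to $O(k\log n)$ for all $k$, again building on [8]. They also gave bounds that depend logarithmically on the sample size.

We instead view the search for $k$ ones as $k$ successive min-sum set cover problems. The factor of 4 for each of them is due to Feige et al. [9] and, with costs, to Munagala et al. [18]. We include a proof of it. Negative examples are handled by a second strategy, and the two are combined by cost-based round robin as in Allen et al. [1]. Plank and Schewior [19] used unequal speeds and a cheapest-first component in such a combination, for independent variables.

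**Theorem 2.** *For Sample-BFE of $k$-of-$n$ formulas with arbitrary positive costs, there is a deterministic adaptive strategy with average cost at most $5k\cdot\mathrm{ADAPT}$, whose next test can always be computed in polynomial time. For constant $k$, the factor is constant, and in particular $O(\log n)$.*

*Proof.* **Finding one element.** Consider nonempty sets $S_a$ of elements with costs $c_i$. The *greedy rule* repeatedly picks an element that hits the most previously unhit sets per unit cost. Let $G_a$ be the cost it spends up to and including its first element of $S_a$. Let $t_a$ be the corresponding cost for an arbitrary order $\sigma$. We claim that

$$\sum_a G_a\ \le\ 4\sum_a t_a. \tag{5}$$

Regard cost as time. Suppose that greedy step $j$ occupies the interval $(s_{j-1},s_j]$ and hits $h_j$ new sets. For $s$ in this interval, consider the sets with $2t_a\le s\le G_a$. They are unhit before step $j$, and a prefix of $\sigma$ of cost at most $s_j/2$ hits them all. By the greedy choice, there are at most $\frac{s_j}{2}\cdot\frac{h_j}{s_j-s_{j-1}}$ of them. Integrating over all $s$ gives

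$$\sum_a(G_a-2t_a)\ \le\ \frac12\sum_j s_jh_j\ =\ \frac12\sum_a G_a,$$

which is (5).

**Positive examples.** Let $P$ consist of the positive examples in $E$, and let $P_b=\{a\in P: a\succ b\}$. Given results $b$ that are not yet a certificate, the strategy Greedy tests an untested $x_i$ maximizing $|\{a\in P_b: a_i=1\}|/c_i$. It breaks ties by index, including when $P_b$ is empty. Let $G(a)$ be its cost on $a$, and let $T(a)$ be the cost on $a$ of an optimal adaptive strategy $T$.

On a positive example, the run of Greedy has $k$ phases, each ending with the discovery of a 1. Fix $\ell\le k$, and group the examples of $P$ by the results $b$ held at the start of phase $\ell$. Since Greedy is deterministic, the group belonging to $b$ is exactly $P_b$. On this group, phase $\ell$ is the greedy rule for the nonempty sets

$$S_a=\{i: b_i=*,\ a_i=1\},\qquad a\in P_b .$$

Let $z$ be obtained from $b$ by changing every $*$ to 0. It has $\ell-1<k$ ones, so $f(z)=0$. Let $\sigma$ list the variables untested in $b$ in the order in which $T$ tests them on $z$, with any that $T$ omits placed last.

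An example $a\in P_b$ differs from $z$ exactly on $S_a$, and $f(a)\ne f(z)$. So $T$ must test a variable of $S_a$ on input $z$. Up to and including the first such test, it performs the same tests on $a$ as on $z$. Hence $t_a\le T(a)$ for this order $\sigma$. Applying (5), and summing over the groups and then over the $k$ phases, we get

$$\sum_{a\in P}G(a)\ \le\ 4k\sum_{a\in P}T(a). \tag{6}$$

**Negative examples.** The strategy Cheapest tests variables in nondecreasing order of cost. Let $H(a)$ be its cost on $a$. If $a$ is negative, Cheapest tests the $n-k+1$ cheapest zeros of $a$, whose total cost is at most $T(a)$. It also tests at most $k-1$ ones, each costing no more than the last of those zeros. Thus

$$H(a)\le k\,T(a)\qquad\text{for every negative } a. \tag{7}$$

**Combining the strategies.** Simulate both strategies, each seeing only the results of its own tests. Give a test of Greedy the time stamp $g/4$ if it brings Greedy's total cost to $g$. Give a test of Cheapest the time stamp $h$ if it brings Cheapest's total cost to $h$. Always perform a pending test with the smallest stamp, answering repeated tests from memory. Stop as soon as the results form a certificate, which happens at the latest when either simulation ends.

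This strategy evaluates $f$ correctly on every input $a$. Every test it performs has stamp at most $\tau=\min\{G(a)/4,\,H(a)\}$, so its cost is at most $4\tau+\tau=5\tau$. By (6) and (7), its total cost on the sample is at most

$$\frac54\sum_{a\in P}G(a)+5\sum_{a\in E\setminus P}H(a)\ \le\ 5k\sum_{a\in E}T(a).$$

Dividing by $m$ completes the proof. □

## 4 Open Problems

We do not know the exact approximation factor of the sampling algorithm in Theorem 1. Our analysis gives $16+\varepsilon$ for every fixed $\varepsilon>0$, whereas linear programming attains 4 [20]. Is there an equally short proof for a deterministic algorithm, or for the factor 4? In the adaptive setting, it would be interesting to know whether $5k$ can be replaced by a bound that is sublinear in $k$ and still independent of $n$ and $m$.
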